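\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bs}{\boldsymbol}
\newcommand{\w}{\bs w}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\z}{\bs z}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bH}{\bs H}
\newcommand{\bB}{\bs B}
\newcommand{\bD}{\bs D}
\newcommand{\bW}{\bs W}
\newcommand{\bU}{\bs U}
\newcommand{\bI}{\bs I}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\begin{document}

\title{Tight Convergence Rates and Error Floors of Cluster-Aware Multi-Round Updates for Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clusters in wireless Federated Learning (FL) often perform different numbers of local updates before a noisy aggregation. This paper determines, up to absolute constants, the worst-case convergence rate and error floor of the Cluster-Aware Multi-round Update (CAMU) strategy of Sun et al. The result covers every distribution of local update frequencies and every learning rate up to $1/L$. It keeps their $\delta$-dissimilarity assumption, but requires strong convexity only of the global loss. For convex cluster losses, the rate is set by the slowest $1/\delta^2$ fraction of the aggregation weight. We then determine the best rate attainable by any deterministic first-order method with the same local budgets. It is governed by a truncated harmonic mean and is attained by a reweighted accelerated update, with no logarithmic gap. Both results have the same sharp threshold: local computation can remove the condition number from the round complexity if and only if the clusters restricted to one update carry weight less than $1/\delta^2$.
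\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} Federated Learning (FL) saves uplink resources by letting devices update a model several times between aggregations. Devices differ in both data and computing power, so their update frequencies need not be equal. Allocating these frequencies requires knowing how each of them affects convergence.

Sun et al.~\cite{sun} proposed the Cluster-Aware Multi-round Update (CAMU) strategy, in which cluster $c$ performs $N_c$ updates per round and low-contribution clusters perform only one. Their Theorem~1 assumes $L$-smooth, $\mu$-strongly convex local losses with gradient dissimilarity $\delta$. It bounds the error by a geometric term, whose factor is affine in the $N_c$, plus a floor due to channel noise. No lower bound is given, and the stated factor needs correction (Section~III-B). Moreover, clustering devices with similar labels makes local strong convexity restrictive, since one cluster may carry no information about some directions of the model.

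The case of a common frequency $N$ has been studied in detail. Write $\kappa=L/\mu$ and omit logarithms. When the local losses share a minimizer, the analyses of Karimireddy et al.~\cite{scaffold} and Koloskova et al.~\cite{koloskova} give $\delta^2\kappa$ and $\kappa$ rounds, respectively, whatever the value of $N$. Wang et al.~\cite{wang} obtained $\max\{1,\kappa/N\}$ rounds for strongly convex local losses. Qin et al.~\cite{qin} obtained a sublinear rate for convex losses that improves with $N$ under a similarity condition on function values. Li et al.~\cite{fedexprox} and Anyszka et al.~\cite{anyszka} analyzed proximal updates through averaged Moreau envelopes. Recently, Patel et al.~\cite{patel} tightened the rates under second-order heterogeneity, and Novoselov et al.~\cite{novoselov} obtained minimax rates under interpolation for workers with a common distribution and a common budget.

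For unequal frequencies, Wang et al.~\cite{fednova} normalized each update by its number of local steps. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{hew} optimized the aggregation weights, with learning rates inversely proportional to $N_c$. Tyurin~\cite{tyurin} proved lower bounds on the time needed to average out gradient noise with unequal worker speeds. Noisy uplinks were analyzed by Sery et al.~\cite{sery} and by Wei and Shen~\cite{wei}. To our knowledge, no earlier work gives matching bounds in terms of $\delta$ and the individual frequencies, either for CAMU or for general methods.

The contributions of this paper are the following.
\begin{itemize}
\item The convergence rate and error floor of CAMU are bounded for convex cluster losses, at learning rates that depend on neither $N_c$ nor $\delta$ (Theorem~1). They are tight within factors of $14$ and $16$, respectively (Theorem~2). The setting of~\cite{sun} is included.
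\item The optimal rate among all deterministic first-order methods with budgets $N_c$ is determined up to an absolute constant (Theorems~3 and~4).
\item A sharp threshold of $1/\delta^2$ is found for the total weight of the clusters that may be restricted to one update (Corollary~1).
\end{itemize}

Section~II gives the model, and Section~III analyzes CAMU. Section~IV treats general methods. Section~V evaluates the formulas on an example, and Section~VI concludes. The proofs are in the appendices.

\textit{Notation}: Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the positive semidefinite order, and $(x)_+=\max\{x,0\}$. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants.

\section{System Model}

\subsection{Learning Model}
A base station (BS) serves $C$ clusters. The loss $F_c:\mathbb R^q\to\mathbb R$ of cluster $c$ is a weighted average of the losses of its devices. The global loss is $F=\sum_cG_cF_c$, where $G_c>0$ and $\sum_cG_c=1$. As in~\cite{sun}, aggregation inside a cluster is exact. In round $t$, cluster $c$ therefore computes
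\begin{equation}\label{local}
\x_{c,0}=\w^{[t]},\qquad \x_{c,n+1}=\x_{c,n}-\lambda\nabla F_c(\x_{c,n}),\quad 0\le n<N_c,
\end{equation}
where $\lambda$ is the learning rate and the integer $N_c\ge1$ is the local update frequency.

\subsection{Communication Model}
The leader of cluster $c$ has transmit scalar $p_c$ and channel $\bs h_c$, and $\sigma_n^2$ is the noise power. The BS obtains
\begin{equation}\label{global}
\w^{[t+1]}=\sum_cG_c\x_{c,N_c}+\bs\xi^{[t]},\qquad
\E\|\bs\xi^{[t]}\|^2=\sigma^2:=\sum_c\frac{G_c^2\sigma_n^2}{p_c^2\|\bs h_c\|^2}.
\end{equation}
The errors $\bs\xi^{[t]}$ are independent and identically distributed with mean zero. The downlink is exact.

\section{Convergence of the CAMU Strategy}

\subsection{Assumptions and Tail Weights}
We use the following assumptions, with $0\le m\le\mu\le L$, $\mu>0$ and $\delta\ge1$.

\textbf{A1}\quad Each $\nabla F_c$ is $L$-Lipschitz.

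\textbf{A2}\quad $F$ is $\mu$-strongly convex, and each $F_c$ is $m$-strongly convex. The case $m=0$ means convex.

\textbf{A3}\quad $\sum_cG_c\|\nabla F_c(\w)\|^2\le\delta^2\|\nabla F(\w)\|^2$ for all $\w$.

Sun et al.\ take $m=\mu$ and also assume second derivatives. Assumption A3 is their inter-cluster dissimilarity condition, used earlier in~\cite{fedprox}. It forces the minimizer $\w^*$ of $F$ to minimize every $F_c$. Cocoercivity then gives
\[
\sum_cG_c\|\nabla F_c(\w)\|^2\le L\langle\nabla F(\w),\w-\w^*\rangle\le\kappa\|\nabla F(\w)\|^2 .
\]
We thus assume $\delta^2\le\kappa$ without loss of generality, and write $\beta=1/\delta^2$.

For $\bs b\in[0,\infty)^C$ and $0<s\le1$, define
\begin{equation}\label{tail}
\T_s(\bs b)=\min\Big\{\sum_cG_c\pi_cb_c:\ \bs\pi\in[0,1]^C,\ \sum_cG_c\pi_c=s\Big\}.
\end{equation}
The minimum is attained by taking clusters in increasing order of $b_c$ until weight $s$ is reached, with at most one fractional $\pi_c$. So $\T_s/s$ is the lower-tail version of the conditional value-at-risk~\cite{cvar}. For a curvature $\ell\ge0$, put
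\[
b_c(\ell)=\min\{1,\lambda\ell N_c\},\qquad \gamma_0=\sum_cG_cb_c(m),\qquad \Gamma(s,\ell)=\gamma_0+\T_s(\bs b(\ell)).
\]
The rate and the floor are described by
\begin{equation}\label{params}
\gamma=\Gamma(\beta,\delta^2\mu)\in(0,2],\qquad \Lambda=\max_{\beta\le s\le1}\frac{Ls}{\Gamma(s,L)}.
\end{equation}
Since $\Gamma(1,L)\le2$ and $\Gamma(s,L)\ge s\min_cb_c(L)$,
\begin{equation}\label{range}
\frac L2\le\Lambda\le\max\Big\{L,\frac1{\lambda\min_cN_c}\Big\}.
\end{equation}

\subsection{Convergence Analysis}

\noindent\textbf{Theorem 1:} \textit{Assume A1--A3 and $0<\lambda\le1/L$, and let $A=(1+\gamma/5)^{-1}$. For every $T\ge0$, the iterates \eqref{local}--\eqref{global} satisfy
\begin{equation}\label{rate}
\frac2L\,\E[F(\w^{[T]})-F(\w^*)]\le\E\|\w^{[T]}-\w^*\|^2\le A^T\|\w^{[0]}-\w^*\|^2+\frac{1-A^T}{1-A}\sigma^2 .
\end{equation}
The error floor exists and satisfies
\begin{equation}\label{floor}
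\mathrm{GAP}:=\lim_{T\to\infty}\E[F(\w^{[T]})-F(\w^*)]\le4\Lambda\sigma^2 .
\end{equation}
For $T\ge7/\gamma$, the average $\widehat\w$ of $\w^{[T+1]},\dots,\w^{[2T]}$ satisfies
\begin{equation}\label{avg}
\E[F(\widehat\w)-F(\w^*)]\le\Lambda\big(A^T\|\w^{[0]}-\w^*\|^2+7\sigma^2\big).
\end{equation}}

\textit{Proof:} See Appendix I.
\medskip

The quantities in \eqref{params} depend only on the total weight assigned to each frequency. Our lower bounds hold for every such distribution. To \emph{split} a cluster is to replace it by two clusters with the same frequency and the same total weight, keeping the aggregate noise fixed. This leaves the distribution unchanged. Some such freedom is necessary, because a system with one cluster has no heterogeneity, whatever $\delta$ is.

\medskip
\noindent\textbf{Theorem 2:} \textit{Fix any parameters allowed in Theorem~1 and any dimension $q$. For each of the two inequalities below, after splitting at most one cluster, there are quadratic losses satisfying A1--A3 for which it holds:
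\[
\E\|\w^{[T]}-\w^*\|^2\ge(1-2\gamma)_+^T\|\w^{[0]}-\w^*\|^2\ \text{ for all }T\ge1;\qquad\quad
\mathrm{GAP}\ge\tfrac14\Lambda\sigma^2 .
\]}

\textit{Proof:} See Appendix II.
\medskip

The worst-case convergence factor thus lies between $1-2\gamma$ and $1-\gamma/7$, and the worst-case floor between $\Lambda\sigma^2/4$ and $4\Lambda\sigma^2$. We compare this with~\cite{sun} in three respects.

\emph{The convergence factor.} The factor in~\cite[Theorem~1]{sun} does not hold as stated. Take one device, $F(w)=w^2/2$, $\lambda=0.1$, $N_1=2$ and no noise. That theorem gives $1+2(\lambda^2-2\lambda)=0.62$, whereas each round multiplies the loss by $0.9^4=0.6561$. For $m=\mu$, choosing $\pi_c=\beta$ in \eqref{tail} shows that $\gamma_0\le\gamma\le2\gamma_0$. In this case \eqref{rate} agrees in order with the standard contraction of gradient descent, as used in~\cite{wang}. That argument gives nothing at $m=0$, where Theorems~1 and~2 show that the slowest $1/\delta^2$ of the weight determines the rate.

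\emph{The error floor.} Summing a geometric series, as in~\cite{sun}, leads to a floor of order $L\sigma^2/(1-A)$. This can be far too large even for $m=\mu$. At $\lambda=1/L$, \eqref{range} shows that the worst-case floor is $\Theta(L\sigma^2)$ for all frequencies. It is smaller by a factor of order $1/\gamma$, which can be of order $\kappa$. At this learning rate, frequencies should therefore be chosen for speed, and powers for the floor.

\emph{Intra-cluster dissimilarity.} The indices $\delta_c$ of~\cite{sun} play no role under exact intra-cluster aggregation. Suppose instead that \eqref{local} uses sampled gradients that are conditionally unbiased, with second moment at most $\delta_c^2\|\nabla F_c\|^2$. Then \eqref{rate} and \eqref{avg} still hold if $\lambda\le1/(L\max_c\delta_c^2)$; see the end of Appendix~I.

\section{Optimal Use of the Local Update Budgets}

\subsection{Problem Formulation}
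We now fix the budgets $N_c$ and allow any update rule. In each round of a \emph{deterministic first-order method}, cluster $c$ evaluates $(F_c,\nabla F_c)$ at $N_c$ points in sequence. Each point may depend arbitrarily on the replies to all clusters in earlier rounds and on the cluster's own replies in the current round. The output $\w^{[T]}$ is any function of the replies in $T$ rounds.

Let $a_c=\min\{1,\delta^2N_c^2/\kappa\}$. We show that the optimal rate is governed by the solution $\omega\in(0,\max_ca_c]$ of
\begin{equation}\label{omega}
\sum_cG_c\min\Big\{1,\frac\omega{a_c}\Big\}=\beta .
\end{equation}
It is unique because the left side increases strictly from $0$ to $1$ on this interval. Since $1/(\kappa\beta)\le a_c\le1$,
\begin{equation}\label{omegarange}
1/\kappa\le\omega\le\beta .
\end{equation}

\subsection{Reweighted Accelerated Update}
Only the clusters in $\mathcal A=\{c:a_c\ge\omega\}$ take part. For $c\in\mathcal A$, set
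\[
Z=\sum_{c'\in\mathcal A}\frac{G_{c'}}{a_{c'}},\qquad \theta_c=\frac{G_c}{a_cZ},\qquad \tau_c=\frac{a_c\beta}\mu,\qquad R=\Big\lceil\frac{12}{\sqrt\omega}\Big\rceil .
\]
The BS aggregates with the weights $\theta_c$. Each aggregation adds a fresh zero-mean error of second moment $\sigma_\theta^2$, given by \eqref{global} with $\theta_c$ in place of $G_c$.

The method applies accelerated gradient sliding~\cite{sliding} to a consensus penalty of the kind used in~\cite{hanzely}. The weights resemble the normalization in~\cite{fednova}, and acceleration on Moreau envelopes also appears in~\cite{novoselov}. What is new is the choice of $\mathcal A$, $\theta_c$ and $\tau_c$, and its optimality.

An \emph{epoch} starts from a global model $\w$, with $\y_c=\z_c=\w$. For $t=1,\dots,R$, it performs three steps with $\alpha=\alpha_t=2/(t+1)$.

(1) Aggregation. Cluster $c$ forms $\bv_c=(1-\alpha)\y_c+\alpha\z_c$ and receives the noisy aggregate $\widehat\bv$ of these vectors. For $t=1$, it uses $\widehat\bv=\w$ without transmission.

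(2) Local updates. Cluster $c$ defines
\[
\chi(\bu)=\tau_cF_c((1-\alpha)\y_c+\alpha\bu),\qquad
\zeta(\bu)=\alpha\langle\bv_c-\widehat\bv,\bu\rangle+\alpha^2\|\bu-\z_c\|^2,
\]
and takes $N_c$ steps of Nesterov's method~\cite{nesterov} on $\chi+\zeta$. Explicitly, let $L'=\alpha^2N_c(N_c+1)$, $\nu_n=n/(2L')$ and $V_n=n(n+1)/(4L')$. Starting from $\bu_0=\tilde\bu_0=\z_c$ and $\Psi_0(\bu)=\frac12\|\bu-\z_c\|^2$, it computes, for $n=1,\dots,N_c$,
\begin{equation}\label{inner}
\begin{aligned}
\x_n&=(V_{n-1}\tilde\bu_{n-1}+\nu_n\bu_{n-1})/V_n,\\
\Psi_n(\bu)&=\Psi_{n-1}(\bu)+\nu_n\big[\chi(\x_n)+\langle\nabla\chi(\x_n),\bu-\x_n\rangle+\zeta(\bu)\big],\\
\bu_n&=\arg\min\Psi_n,\qquad \tilde\bu_n=(V_{n-1}\tilde\bu_{n-1}+\nu_n\bu_n)/V_n .
\end{aligned}
\end{equation}
Each $\Psi_n$ is an isotropic quadratic, so $\bu_n$ has a closed form.

(3) State update. Cluster $c$ sets $\y_c\leftarrow(1-\alpha)\y_c+\alpha\tilde\bu_{N_c}$ and $\z_c\leftarrow\bu_{N_c}$.

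The next global model is the noisy aggregate of the final $\y_c$. An epoch uses $R$ uplink rounds, and cluster $c$ evaluates $N_c$ gradients before each of them.

\subsection{Complexity Analysis}

\noindent\textbf{Theorem 3:} \textit{Under A1--A3, the global model after $j$ epochs satisfies
\[
\E\|\w^{[jR]}-\w^*\|^2\le2^{-j}\|\w^{[0]}-\w^*\|^2+80\,\omega^{-3/2}\sigma_\theta^2 .
\]}

\textit{Proof:} See Appendix III.

\medskip
\noindent\textbf{Theorem 4:} \textit{Fix $\mu$, $L$, $\delta$, the weights and the frequencies, and let $m=0$. After splitting at most one cluster, the following holds. For every $T\ge1$, every sufficiently large $q$ and every deterministic first-order method with noiseless links, there are quadratic losses satisfying A1--A3, with $\w^*\ne\w^{[0]}$, such that
\[
\|\w^{[T]}-\w^*\|^2\ge\tfrac12\big(1-1500\sqrt\omega\big)_+^T\,\|\w^{[0]}-\w^*\|^2 .
\]}

\textit{Proof:} See Appendix IV.
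\medskip

The optimal noiseless convergence factor is therefore $1-\Theta(\sqrt\omega)$. When $\omega$ is below an absolute constant, reducing the squared error by a factor $\epsilon\le1/4$ takes $\Theta(\omega^{-1/2}\log(1/\epsilon))$ rounds. Otherwise $O(\log(1/\epsilon))$ rounds suffice. For example, equal budgets give $\omega^{-1/2}=\max\{\delta,\sqrt\kappa/N\}$. We do not claim that the noise term of Theorem~3 is optimal.

The contribution test of~\cite{sun} restricts some clusters to a single update. The next statement shows how much weight these clusters may carry.

\medskip
\noindent\textbf{Corollary 1:} \textit{Let $m=0$ and $\lambda=1/L$. Suppose that clusters of total weight $g$ have $N_c=1$ and the others have $N_c=N$. Then
\[
\gamma=\frac{\min\{1,g\delta^2\}}\kappa+(1-g\delta^2)_+\min\Big\{\frac1{\delta^2},\frac N\kappa\Big\}.
\]
If $g<\beta$, then $\gamma\ge\beta-g$ for $N\ge\kappa/\delta^2$, and $\omega\ge\beta-g$ for $N\ge\sqrt\kappa/\delta$. If $g\ge\beta$, then $\gamma=1/\kappa$ and $\omega\le1/(g\kappa)$ for every $N$.}

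\textit{Proof:} The minimizer in \eqref{tail} takes weight $\min\{g,\beta\}$ from the restricted clusters and $(\beta-g)_+$ from the others. This gives the claims on $\gamma$. If $N\ge\sqrt\kappa/\delta$, then \eqref{omega} implies $\beta\le g+\omega$. If $g\ge\beta$, the restricted clusters alone contribute $\beta$ to \eqref{omega} at $\omega=1/(g\kappa)$.
\medskip

A threshold of similar form, for the different problem of Byzantine workers, was found by Allouah et al.~\cite{allouah}.

\section{Numerical Results}
The table below evaluates the formulas in the setting of Corollary~1, with $\kappa=10^4$, $\delta=2$ and $N=100$. The entries are rounded, omit the absolute constants, and are not simulations. Here $\bar N=\sum_cG_cN_c$.
\begin{center}
\begin{tabular}{l|cccccc}
Restricted weight $g$ & 0 & 0.1 & 0.2 & 0.24 & 0.25 & 0.5\\\hline
$\kappa/\bar N$ (CAMU, $m=\mu$) & 100 & 111 & 125 & 131 & 133 & 198\\
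$1/\gamma$ (CAMU, $m=0$) & 100 & 166 & 481 & 2016 & 10000 & 10000\\
$1/\sqrt\omega$ (optimal, $m=0$) & 2.0 & 2.4 & 4.0 & 8.7 & 50.0 & 70.7
\end{tabular}
\end{center}
The mean frequency hardly changes near $g=1/4$. Without local strong convexity, however, the worst-case benefit of multiple updates in CAMU is lost at that point.

\section{Conclusion}
We determined the worst-case rate and error floor of CAMU, and the optimal deterministic rate for convex clusters, for every distribution of local update frequencies. Like the analysis of~\cite{sun}, ours relies on a dissimilarity condition that forces a common minimizer. Additive dissimilarity, lower bounds for randomized methods, and the best trade-off between acceleration and channel noise are not addressed.

\section*{Appendix I: Proof of Theorem 1}
Translate so that $\w^*=\bs0$. Put $f_c=F_c-F_c(\bs0)\ge0$ and $f=\sum_cG_cf_c$. We use two standard inequalities for smooth convex functions~\cite[Theorem~2.1.5]{nesterov}:
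\begin{equation}\label{std}
\|\nabla f_c(\x)\|^2\le2Lf_c(\x),\qquad
\langle\nabla f_c(\x),\x\rangle\ge f_c(\x)+\frac{\|\nabla f_c(\x)\|^2}{2L}.
\end{equation}
The first, together with smoothness, gives
\begin{equation}\label{lip}
f_c(\w)\le\big(\sqrt{f_c(\x)}+\sqrt{L/2}\,\|\w-\x\|\big)^2\le2f_c(\x)+L\|\w-\x\|^2,
\end{equation}
and the same holds for $f$. Define the scaled Moreau envelope
\[
P_c(\tau,\w)=\min_{\x}\{2\tau f_c(\x)+\|\x-\w\|^2\}.
\]
Comparing the functions being minimized shows that
\begin{equation}\label{scale}
P_c(\tau,\w)\ge\min\{1,\tau/\tau'\}\,P_c(\tau',\w)\qquad(\tau,\tau'>0).
\end{equation}

\subsection*{A. Growth of subsets of clusters}
For a set $S$ of clusters, let $r(S)=(\beta-\sum_{c\notin S}G_c)_+$. Put $\bar\tau=\beta/\mu$. The following lemma is the main tool. Unlike the general growth estimate for averaged envelopes in~\cite{anyszka}, it does not involve $L$, and it applies to subsets.

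\medskip
\noindent\textbf{Lemma 1:} \textit{For every $S$ and $\w$,
\[
\text{(i)}\ \ \sum_{c\in S}G_cf_c(\w)\ge\frac{r(S)}{2\beta}f(\w),\qquad
\text{(ii)}\ \ \sum_{c\in S}G_cP_c(\bar\tau,\w)\ge\frac{r(S)}3\|\w\|^2 .
\]}

\textit{Proof:} We may assume $r=r(S)>0$. Let $g=\sum_{c\notin S}G_c=\beta-r$ and $f_S=\sum_{c\in S}G_cf_c$. At any point, write
\[
X=\sum_{c\in S}G_c\|\nabla f_c\|^2,\qquad Y=\sum_{c\notin S}G_c\|\nabla f_c\|^2 .
\]
By Cauchy--Schwarz and A3, $\|\nabla f-\nabla f_S\|\le\sqrt{gY}\le\sqrt{g/\beta}\,\|\nabla f\|$. Hence
\[
\langle\nabla f_S,\nabla f\rangle\ge(1-\sqrt{g/\beta})\|\nabla f\|^2\ge\frac r{2\beta}\|\nabla f\|^2 .
\]
The flow $\dot\z=-\nabla f(\z)$ started at $\w$ converges to $\bs0$. Along it, $\langle\nabla f_S,\nabla f\rangle$ integrates to $f_S(\w)$ and $\|\nabla f\|^2$ integrates to $f(\w)$. This proves (i).

Again by A3 and Cauchy--Schwarz,
\[
\beta(X+Y)\le\|\nabla f\|^2\le\big(\|\nabla f_S\|+\sqrt{gY}\big)^2\le(r+g)\big(\|\nabla f_S\|^2/r+Y\big).
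\]
Since $r+g=\beta$, we get $X\le\|\nabla f_S\|^2/r$. Let $\z$ minimize $2\bar\tau f_S(\z)+r\|\z-\w\|^2$, so that $\bar\tau\nabla f_S(\z)=r(\w-\z)$. Bounding $f_c$ below by its tangent at $\z$ gives
\[
P_c(\bar\tau,\w)\ge2\bar\tau f_c(\z)+2\bar\tau\langle\nabla f_c(\z),\w-\z\rangle-\bar\tau^2\|\nabla f_c(\z)\|^2 .
\]
Sum over $S$, and use the bound on $X$ at $\z$, then (i) and A2:
\[
\sum_{c\in S}G_cP_c(\bar\tau,\w)\ge2\bar\tau f_S(\z)+r\|\w-\z\|^2\ge\frac r2\|\z\|^2+r\|\w-\z\|^2\ge\frac r3\|\w\|^2 .
\]
This proves (ii).
\medskip

We pass from subsets to weights as follows. Suppose that $v,v_c\ge0$ and $\sum_{c\in S}G_cv_c\ge r(S)v$ for all $S$. Let $\bs\pi$ be the greedy minimizer in \eqref{tail} for $s=\beta$, and let $S_y=\{c:b_c>y\}$. Then $\sum_{c\in S_y}G_c\pi_c=r(S_y)$, so
\begin{equation}\label{layer}
\sum_cG_cb_cv_c=\int_0^\infty\sum_{c\in S_y}G_cv_c\,dy\ge v\int_0^\infty r(S_y)\,dy=v\,\T_\beta(\bs b).
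\end{equation}

\noindent\textbf{Lemma 2:} \textit{The function $\Phi(\w)=\sum_cG_cP_c(\lambda N_c,\w)$ satisfies $\Phi(\w)\ge\frac\gamma5\|\w\|^2$ and $f(\w)\le3\Lambda\Phi(\w)$.}

\textit{Proof:} Since $f_c(\x)\ge\frac m2\|\x\|^2$, we have $P_c(\tau,\w)\ge\frac{\tau m}{1+\tau m}\|\w\|^2$. Thus
\begin{equation}\label{mpart}
2\Phi(\w)\ge\gamma_0\|\w\|^2 .
\end{equation}
By \eqref{scale} with $\tau'=\bar\tau$, Lemma~1(ii) and \eqref{layer}, we have $3\Phi(\w)\ge\T_\beta(\bs b(\delta^2\mu))\|\w\|^2$. Adding \eqref{mpart} proves the first claim.

For the second, let $\w\ne\bs0$ and set
\[
v_c=\frac{2f_c(\w)}{L\|\w\|^2}\in[0,1],\qquad s=\sum_cG_cv_c,\qquad s'=\max\{s,\beta\}.
\]
By \eqref{lip}, $P_c(1/L,\w)\ge f_c(\w)/L$. So \eqref{scale} gives $\Phi(\w)\ge\frac12\|\w\|^2\sum_cG_cb_c(L)v_c$. The last sum is at least $\frac s{2s'}\T_{s'}(\bs b(L))$. For $s\ge\beta$ this follows from \eqref{tail} with $\pi_c=v_c$. For $s<\beta$ it follows from Lemma~1(i) and \eqref{layer}. Together with \eqref{mpart},
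\[
6\Phi(\w)\ge\frac s{s'}\Gamma(s',L)\|\w\|^2\ge\frac{Ls\|\w\|^2}\Lambda=\frac{2f(\w)}\Lambda ,
\]
which proves the lemma.

\subsection*{B. One round}
By \eqref{std} and $\lambda\le1/L$, each local step satisfies
\begin{equation}\label{step}
\|\x_{c,n+1}\|^2\le\|\x_{c,n}\|^2-2\lambda f_c(\x_{c,n}),\qquad f_c(\x_{c,n+1})\le f_c(\x_{c,n}).
\end{equation}
With $\x_c=\x_{c,N_c}$, it follows that $\|\x_c\|^2+2\lambda N_cf_c(\x_c)\le\|\w^{[t]}\|^2$. Let $\bar\x^{[t]}=\sum_cG_c\x_c$. Following an idea of~\cite{qin}, we count the disagreement between clusters as progress:
\[
\|\bar\x^{[t]}\|^2+\sum_cG_c\big[\|\x_c-\bar\x^{[t]}\|^2+2\lambda N_cf_c(\x_c)\big]\le\|\w^{[t]}\|^2 .
\]
The bracket is at least $P_c(\lambda N_c,\bar\x^{[t]})$. Therefore
\begin{equation}\label{round}
\|\bar\x^{[t]}\|^2+\Phi(\bar\x^{[t]})\le\|\w^{[t]}\|^2 .
\end{equation}
Put $e_t=\E\|\w^{[t]}\|^2$, so that $e_{t+1}=\E\|\bar\x^{[t]}\|^2+\sigma^2$. Lemma~2 and \eqref{round} give $e_{t+1}\le Ae_t+\sigma^2$. With smoothness, this proves \eqref{rate}.

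\subsection*{C. The error floor}
Smoothness, Lemma~2, \eqref{round} and $L/2\le\Lambda$ give
\begin{equation}\label{tele}
\E f(\w^{[t+1]})\le3\Lambda\,\E\Phi(\bar\x^{[t]})+\tfrac L2\sigma^2\le3\Lambda(e_t-e_{t+1})+4\Lambda\sigma^2 .
\end{equation}
Averaging over $T\le t<2T$ yields $\E f(\widehat\w)\le3\Lambda e_T/T+4\Lambda\sigma^2$. Since $1/(1-A)\le7/\gamma\le T$ and $T\ge3$, \eqref{avg} follows from \eqref{rate}.

By \eqref{tele}, the Ces\`aro means of $\E f(\w^{[t]})$ have upper limit at most $4\Lambda\sigma^2$. For \eqref{floor}, it remains to show that this sequence converges. By cocoercivity, one local step of cluster $c$ reduces the squared distance between two points $\x,\y$ by at least $\lambda\langle\nabla f_c(\x)-\nabla f_c(\y),\x-\y\rangle\ge0$. Keep this reduction for the first step only, and average over $c$. By Jensen's inequality and A2, the map $\w^{[t]}\mapsto\bar\x^{[t]}$ multiplies squared distances by at most $1-\lambda\mu$.

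Let $\tilde\w^{[t]}$ be the run from $\w^{[0]}$ driven by $\bs\xi^{[1]},\bs\xi^{[2]},\dots$. It has the law of $\w^{[t]}$, and
\[
\E\|\w^{[t+1]}-\tilde\w^{[t]}\|^2\le(1-\lambda\mu)^t\,\E\|\w^{[1]}-\w^{[0]}\|^2 .
\]
By \eqref{lip}, $\sqrt f$ is Lipschitz. Minkowski's inequality now shows that $(\E f(\w^{[t]}))^{1/2}$ has geometrically small increments, so it converges. This completes the proof.

For the sampled gradients of Section~III-B, both inequalities in \eqref{step} hold in conditional expectation when $\lambda L\delta_c^2\le1$. Then \eqref{round} holds in expectation, which is all that \eqref{rate} and \eqref{avg} require.

\section*{Appendix II: Proof of Theorem 2}
Let $\beta\le s\le1$ and $\delta^2\mu\le\ell\le L$. After at most one split, there is a set $S$ of weight exactly $s$ consisting of the clusters with the smallest $N_c$. Define $F_c(\w)=\frac{\ell_c}2\|\w\|^2$, where $\ell_c=\ell$ on $S$ and $\ell_c=m$ elsewhere. The global curvature is $\bar\ell=m+(\ell-m)s\ge s\ell\ge\mu$, so A1 and A2 hold. Since $\sqrt s\le\delta s$, Minkowski's inequality gives
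\[
\Big(\sum_cG_c\ell_c^2\Big)^{1/2}\le m+(\ell-m)\sqrt s\le\delta\bar\ell ,
\]
which is A3.

The iteration is $\w^{[t+1]}=\rho\w^{[t]}+\bs\xi^{[t]}$, with $\rho=\sum_cG_c(1-\lambda\ell_c)^{N_c}\in[0,1)$. By Bernoulli's inequality,
\[
1-\rho^2\le2(1-\rho)\le2\sum_cG_cb_c(\ell_c)\le2\Gamma(s,\ell).
\]
Taking $(s,\ell)=(\beta,\delta^2\mu)$ proves the first claim. For the second, take $\ell=L$ and let $s$ attain the maximum in \eqref{params}. Then
\[
\mathrm{GAP}=\frac{\bar\ell\sigma^2}{2(1-\rho^2)}\ge\frac{Ls\sigma^2}{4\Gamma(s,L)}=\frac{\Lambda\sigma^2}4 .
\]

\section*{Appendix III: Proof of Theorem 3}
We keep the notation of Appendix~I. Translating, and replacing $F_c$ by $f_c$, does not affect the method. Sums run over $\mathcal A$. For tuples $\y=(\y_c)$, write $\bar\y=\sum_c\theta_c\y_c$ and $\langle\y,\z\rangle_\theta=\sum_c\theta_c\langle\y_c,\z_c\rangle$. Define
\[
Q(\y)=\frac12\sum_c\theta_c\|\y_c-\bar\y\|^2,\qquad J(\y)=Q(\y)+\sum_c\theta_c\tau_cf_c(\y_c).
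\]
Equation \eqref{omega} says that $r(\mathcal A)=\omega Z$. Since $\tau_c=a_c\bar\tau$, \eqref{scale} and Lemma~1(ii) give
\begin{equation}\label{growth}
2J(\y)\ge\sum_c\theta_cP_c(\tau_c,\bar\y)\ge\frac1Z\sum_cG_cP_c(\bar\tau,\bar\y)\ge\frac\omega3\|\bar\y\|^2 .
\end{equation}

\subsection*{A. The local solver}
Because $L\tau_c\le N_c^2$, the function $\chi$ is $L'$-smooth. Let $\varphi=\chi+\zeta$, and let $\varphi_n\le\varphi$ be the convex function in brackets in \eqref{inner}. The usual estimate-sequence induction shows that $V_n\varphi(\tilde\bu_n)\le\Psi_n(\bu_n)$. It holds for $n=0$, and since $\Psi_{n-1}$ is $1$-strongly convex,
\begin{align*}
\Psi_n(\bu_n)&\ge V_{n-1}\varphi_n(\tilde\bu_{n-1})+\tfrac12\|\bu_n-\bu_{n-1}\|^2+\nu_n\varphi_n(\bu_n)\\
&\ge V_n\Big[\varphi_n(\tilde\bu_n)+\frac{V_n}{2\nu_n^2}\|\tilde\bu_n-\x_n\|^2\Big]\ge V_n\varphi(\tilde\bu_n).
\end{align*}
The last step uses $V_n/\nu_n^2\ge L'$.

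Write $\tilde\z_c=\tilde\bu_{N_c}$, and let $\y_c^+,\z_c^+$ be the updated states. We have $V_{N_c}=1/(4\alpha^2)$, so $\Psi_{N_c}$ has Hessian $\frac32\bI$. Hence
\[
V_{N_c}\varphi(\tilde\z_c)+\tfrac34\|\z_c^+\|^2\le\Psi_{N_c}(\bs0)\le V_{N_c}\varphi(\bs0)+\tfrac12\|\z_c\|^2 .
\]
By convexity, $\varphi(\bs0)\le(1-\alpha)\tau_cf_c(\y_c)+\alpha^2\|\z_c\|^2$. Therefore
\begin{equation}\label{in}
\tau_cf_c(\y_c^+)+\alpha\langle\bv_c-\widehat\bv,\tilde\z_c\rangle+\alpha^2\|\tilde\z_c-\z_c\|^2
\le(1-\alpha)\tau_cf_c(\y_c)+3\alpha^2\big(\|\z_c\|^2-\|\z_c^+\|^2\big).
\end{equation}

\subsection*{B. One epoch}
In the $\theta$-inner product, $Q$ is convex and $1$-smooth, with $\nabla Q(\bv)=(\bv_c-\bar\bv)_c$ and $Q(\bs0)=0$. Its tangent at $\bv$, evaluated at $(1-\alpha)\y$, is thus at most $(1-\alpha)Q(\y)$. Since $\y^+=(1-\alpha)\y+\alpha\tilde\z$ and $\y^+-\bv=\alpha(\tilde\z-\z)$,
\begin{equation}\label{out}
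Q(\y^+)\le(1-\alpha)Q(\y)+\alpha\langle\nabla Q(\bv),\tilde\z\rangle_\theta+\tfrac{\alpha^2}2\|\tilde\z-\z\|_\theta^2 .
\end{equation}
The error $\bs\xi=\widehat\bv-\bar\bv$ satisfies
\[
\alpha\langle\bs\xi,\tilde\z_c\rangle\le\alpha\langle\bs\xi,\z_c\rangle+\tfrac12\|\bs\xi\|^2+\tfrac{\alpha^2}2\|\tilde\z_c-\z_c\|^2,\qquad \E\langle\bs\xi,\z_c\rangle=0 .
\]
Adding \eqref{out} to the $\theta$-average of \eqref{in} therefore gives
\[
\E J(\y^+)\le(1-\alpha)\E J(\y)+3\alpha^2\,\E\big[\|\z\|_\theta^2-\|\z^+\|_\theta^2\big]+\tfrac12\sigma_\theta^2 .
\]
Divide by $\alpha_t^2$ and sum over $t$, using $J\ge0$, $\alpha_1=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$. For an epoch started at $\w$, the final tuple satisfies
\[
\E J(\y)\le\frac{12\|\w\|^2}{(R+1)^2}+\frac R2\sigma_\theta^2 .
\]
By \eqref{growth} and $12\le R\sqrt\omega\le13$, the next global model $\w'$ satisfies
\[
\E\|\w'\|^2\le\frac6\omega\E J(\y)+\sigma_\theta^2\le\frac12\|\w\|^2+40\,\omega^{-3/2}\sigma_\theta^2 .
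\]
Iterating over epochs completes the proof.

\section*{Appendix IV: Proof of Theorem 4}
We start from Nesterov's chain quadratic~\cite{nesterov}. Dividing a chain between machines is due to Arjevani and Shamir~\cite{arjevani}, and the final rotation is the resisting-oracle argument of~\cite{ny}. Two changes are needed to handle unequal budgets and to satisfy A3 with the exact value of $\delta$. Slow clusters receive polynomials of the chain matrix, with degrees adapted to $N_c$. Fast clusters share the chain through slowly varying weights.

We may assume $\w^{[0]}=\bs0$ and $\sqrt\omega<1/1500$. If $\kappa\beta<8$, replace $\beta$ by $8/\kappa$, which only strengthens A3. By \eqref{omegarange}, the new $\beta$ is below $1$, and $\omega$ grows by a factor of at most $8$. It thus suffices to prove the bound with $500$ in place of $1500$, assuming $\kappa\beta\ge8$ and $\sqrt\omega<1/500$. Set
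\[
n_*=\sqrt{\kappa\beta},\quad M=\lceil n_*\rceil,\quad k_0=\Big\lfloor\frac1{8\sqrt\omega}\Big\rfloor,\quad
\eta=\frac{\sqrt8}{n_*k_0},\quad \varrho=1-2\eta,\quad d=4MT .
\]
Then $k_0\ge62$, $\eta\le1/62$ and $8\sqrt\omega\le1/k_0\le16\sqrt\omega$. Let $\pi_c=\min\{1,\omega/a_c\}$, so that $\sum_cG_c\pi_c=\beta$.

\subsection*{A. The chain and its polynomials}
On $\mathbb R^d$, define $(\bB\z)_i=(z_i-\varrho z_{i-1})/2$ with $z_0=0$, and let $\bD=\bB^\top\bB$. This matrix is tridiagonal, with spectrum in $[\eta^2,1]$. The vector $\z^*=(\varrho^{i-1})_{i=1}^d$ satisfies $\bB\z^*=\bs e_1/2$ and $\bD\z^*=\bs e_1/4$.

For $k\ge1$, define $\psi_k$ by
\[
\psi_k(\sin^2\phi)=\frac1k\sum_{j=1}^k\sin^2(j\phi),\qquad 0\le\phi\le\pi/2 .
\]
Since $\cos2j\phi$ is a polynomial of degree $j$ in $\cos2\phi$, $\psi_k$ is a polynomial of degree $k$ with $\psi_k(0)=0$. Moreover,
\begin{equation}\label{psi}
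\tfrac18\min\{1,k^2x\}\le\psi_k(x)\le\min\{1,k^2x\},\qquad 0\le x\le1 .
\end{equation}
The upper bound follows from $|\sin j\phi|\le j\sin\phi$. If $k\phi\le\pi/2$, then $\sin j\phi\ge2j\phi/\pi$ gives $\psi_k(x)\ge4k^2x/(3\pi^2)\ge k^2x/8$. Otherwise $k\ge2$ and $k\sin\phi\ge k\sin\frac\pi{2k}\ge\sqrt2$. Then $|\sum_{j=1}^k\cos2j\phi|\le1/\sin\phi$ gives $\psi_k(x)\ge\frac12-\frac1{2\sqrt2}>\frac18$.

Let $\bH_0=L\psi_{k_0}(\bD)$. By \eqref{psi} and $k_0^2\eta^2=8/n_*^2\le1$,
\begin{equation}\label{H0}
\frac\mu\beta\bI=\frac L{n_*^2}\bI\preceq\bH_0\preceq L\bI,\qquad \frac L8\bD\preceq\bH_0\preceq Lk_0^2\bD .
\end{equation}

\subsection*{B. The cluster Hessians}
Call a cluster \emph{slow} if $N_c\le n_*$, and \emph{fast} otherwise.

For a slow cluster, let $k_c=\lceil n_*/N_c\rceil$, so that $N_ck_c\le2M$. Put $\bH_c=\bH_0$ if $k_c\ge k_0$, and $\bH_c=\frac L8\psi_{k_c}(\bD)$ otherwise. In the second case, \eqref{psi} shows that the ratio of corresponding eigenvalues of $\bH_c$ and $\bH_0$ is at most $1$ and at least $k_c^2/(64k_0^2)\ge\omega k_c^2\ge\omega/a_c$. These matrices commute, so in both cases
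\begin{equation}\label{slow}
\pi_c\bH_0\preceq\bH_c\preceq\bH_0,\qquad \bH_c^2\preceq\bH_c\bH_0 .
\end{equation}

Fast clusters, if there are any, have $\pi_c=\omega$. With at most one split, divide them into groups $+$ and $-$ of equal weight. Assign to these groups
\[
\bH_\pm=\frac L{32}\bB^\top\bW_\pm\bB,\qquad
\bW_+=\operatorname{diag}\Big(\frac{\operatorname{dist}(i,2M\mathbb Z)}M\Big)_{i=1}^d,\qquad \bW_-=\bI-\bW_+ .
\]
By \eqref{H0}, their mean $\bar\bH=L\bD/64$ satisfies $\bar\bH\succeq\bH_0/(64k_0^2)\succeq\omega\bH_0$. Adjacent diagonal entries of $\bW_\pm$ differ by $1/M$, so $\|\bB^\top\bW_\pm-\bW_\pm\bB^\top\|\le1/(2M)$. Hence
\[
\|\bB^\top\bW_\pm\bB\z\|^2\le2\|\bW_\pm\bD\z\|^2+\frac{\|\bB\z\|^2}{2M^2}.
\]
Using $\bW_+^2+\bW_-^2\preceq\bI$ and then \eqref{H0},
\begin{equation}\label{fast}
\frac{\bH_+^2+\bH_-^2}2\preceq\frac{L\bD}{1024}\Big(L\bD+\frac L{2M^2}\bI\Big)\preceq\frac{8.5}{1024}L\bD\bH_0\preceq\bar\bH\bH_0 .
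\end{equation}

Every $\bH_c$ lies between $\bs0$ and $L\bI$. The matrix $\bH=\sum_cG_c\bH_c$ is a polynomial in $\bD$, so it commutes with $\bH_0$. Summing the bounds above gives
\begin{equation}\label{class}
\bH\succeq\beta\bH_0\succeq\mu\bI,\qquad \sum_cG_c\bH_c^2\preceq\bH\bH_0\preceq\delta^2\bH^2 .
\end{equation}

Let $q\ge d+T\sum_cN_c+1$, and let $\bU\in\mathbb R^{q\times d}$ have orthonormal columns $\bu_1,\dots,\bu_d$, to be chosen below. With $\z=\bU^\top\w$, define
\[
F_c(\w)=\tfrac12(\z-\z^*)^\top\bH_c(\z-\z^*)+\tfrac\mu2\big(\|\w\|^2-\|\z\|^2\big).
\]
Then $\nabla F_c(\w)=\bU\bH_c(\z-\z^*)+\mu(\w-\bU\z)$. All these losses are minimized at $\w^*=\bU\z^*$, and their Hessians are $\bH_c\oplus\mu\bI$ in a common orthonormal basis. By \eqref{class}, A1--A3 hold with $m=0$.

\subsection*{C. Progress per round}
Let $E_j=\operatorname{span}\{\bs e_1,\dots,\bs e_j\}$, with $E_0=\{\bs0\}$, and let $\z\in E_j$. Both $\bD(\z-\z^*)$ and $\bB(\z-\z^*)$ lie in $E_{j+1}$. For a slow cluster, $\bH_c$ is a polynomial in $\bD$ of degree at most $k_c$ with no constant term, so $\bH_c(\z-\z^*)\in E_{j+k_c}$. Also, $\bB^\top$ preserves $E_j$. Hence $\bH_\pm(\z-\z^*)\in E_j$ whenever entry $j+1$ of $\bW_\pm$ is zero.

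Number the rounds $t=0,\dots,T-1$. Give each query in round $t$ two indices $j\le j'$:
\begin{itemize}
\item for the $n$-th query of a slow cluster, $j=2Mt+(n-1)k_c$ and $j'=j+k_c$;
\item for group $+$, $j=j'=2M(t+1)-1$;
\item for group $-$, $j=j'=2Mt+M-1$.
\end{itemize}
All these indices lie in $[2Mt,2M(t+1)]$. Treat the output as one more query, with $j=2MT$. Two facts follow.

(a) A query with first index $j$ depends only on replies whose second index is at most $j$.

(b) If a query $\w$ with indices $(j,j')$ is orthogonal to $\bu_{j+1},\dots,\bu_d$, its reply is given by a formula involving only $\w$ and $\bu_1,\dots,\bu_{j'}$.

Choose the columns in order. Given $\bu_1,\dots,\bu_i$, simulate the method with the formulas in (b) to compute all queries of first index at most $i$. This is possible by (a). Take $\bu_{i+1}$ to be a unit vector orthogonal to these queries and to the earlier columns. The bound on $q$ leaves room for it. At the end, every simulated query satisfies the hypothesis of (b). By induction on time, the simulated run is the actual run.

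The output is therefore orthogonal to $\bu_i$ for all $i>2MT$, and
\[
\|\w^{[T]}-\w^*\|^2\ge\sum_{i=2MT+1}^{4MT}\varrho^{2(i-1)}\ge\tfrac12\varrho^{4MT}\|\w^*\|^2 .
\]
Finally, $M\eta\le(\sqrt8+1)/k_0$, so $\varrho^{4M}\ge1-8M\eta\ge1-500\sqrt\omega$. This completes the proof.

\end{document}
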